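\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{claim}{Claim}
\newcommand{\OO}{\mathcal O}
\newcommand{\EE}{\mathbb E}
\newcommand{\bd}{\mathbf d}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\bz}{\mathbf z}

\title{\Large\textbf{The Optimal Energy Scale of Locally Decodable Ising Mappings for Bayesian Network Structure Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far an annealer with bounded couplings can separate the energies of competing Bayesian networks. Take $n$ variables with at most $m$ parents each, for fixed $m\geq2$, and $b$-bit local scores in $[0,1)$. We ask for an Ising Hamiltonian on $N$ fully connected spins, with fields and couplings in $[-1,1]$, in which every admissible network has energy $\gamma$ times its score, all other digraphs are penalized, and each arc can be read from at most $B\leq\sqrt n$ spins. We prove that $\gamma=\OO(BN/\sqrt n)$ in the worst case. We construct a mapping that attains this bound on every instance once $N/B\geq n^{1+m/2}(b+\log N)^{C}$, where $C$ depends only on $m$. For $m=2$, $b=\OO(\log n)$ and one spin per arc, this gives $\gamma\geq n^{3/2}$ with $n^2\operatorname{polylog}n$ spins. The mapping of O'Gorman et al.\ has worst-case $\gamma=\OO(n^{-2})$ with its published penalty weights, and $\gamma=\OO(1)$ with any weights. The results concern the final Hamiltonian, not the annealing time.
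\end{abstract}

\section{Introduction}
\textsc{Bayesian Network Structure Learning} (\textsc{BNSL}) is the problem of finding the directed acyclic graph (DAG) that best explains a set of data. O'Gorman, Perdomo-Ortiz, Babbush, Aspuru-Guzik and Smelyanskiy \cite{ogorman} made it accessible to quantum annealers. Their Hamiltonian has one spin per possible arc, a term equal to the score of the network, and penalties for cycles and for large parent sets. They observe that a device has a fixed energy range, so that heavy penalties squeeze the energies of the valid networks together. They prove sufficient penalty weights and leave open whether smaller ones would do.

Behind that question lies a broader one. If both the penalties and the representation of the score may be redesigned, how much energy can be assigned to one unit of score? We call this quantity the \emph{gain}. For two parents per variable and local scores in $[0,1)$, the weights of \cite{ogorman} give worst-case gain $\OO(n^{-2})$, and no choice of weights gives more than a constant.

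Later work on \textsc{BNSL} reduced the number of spins but kept penalty weights that grow with $n$ \cite{shikuri}. Two general methods trade spins for energy. Cao and Nagaj \cite{cao} strengthen each interaction with ancillas of its own, which is costly here because there are $\Theta(n^3)$ interactions. Nested quantum annealing correction \cite{vinci} replaces each spin by $B$ copies and multiplies energies by $B^2$. Applied to \cite{ogorman}, it uses $N=\Theta(Bn^2)$ spins and has gain $\OO(BN/n^2)$. This is the best earlier trade-off that we know.

We show that the optimum is
\[
\Theta(BN/\sqrt n)
\]
for mappings that reproduce every score and in which each arc is a function of at most $B\leq\sqrt n$ spins. The impossibility half (Claim~\ref{c:nec}) allows arbitrary, overlapping and instance-dependent decoding functions, so it covers binary and domain-wall encodings as well as repetition codes. The construction (Claim~\ref{c:suff}) needs full connectivity and $N/B\geq n^{1+m/2}(b+\log N)^{C}$ for $b$-bit scores. For $m=2$, $B=1$ and $b=\OO(\log n)$, this is within a polylogarithmic factor of the spin count of \cite{ogorman}.

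The construction has two main steps. First, each parent set is written in a Hadamard code, which spreads the force exerted by the score over many spins. Second, every interaction is transmitted by a shared pool of mediator spins. The mediators point in nearly orthogonal directions, so that they can all serve many interactions at once while coupling only weakly to each other. The matching bound rests on the fact that among exponentially many ground states, two must have almost the same local fields.

Section~\ref{s:back} defines mappings and their gain. Section~\ref{s:map} builds a logical Hamiltonian. Section~\ref{s:weights} sets its penalty weights, realizes it with bounded couplings, and states the matching bounds. Section~\ref{s:conc} concludes. The proofs are in the Appendix.

\section{Background}\label{s:back}

\subsection{Bayesian Network Structure Learning}
A digraph on $\{1,\dots,n\}$ is given by arc bits $\bd=(d_{ji})_{j\neq i}$, where $d_{ji}=1$ denotes the arc $j\to i$. It is \emph{valid} if it is acyclic and every parent set $\Pi_i$ has at most $m$ members. An instance specifies local scores $s_i(\Pi)$, and the task is to minimize
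\[
s(\bd)=\sum_{i=1}^n s_i(\Pi_i)
\]
over valid $\bd$. We write $s^*$ for the minimum. To fix the unit of score, we take all local scores to be multiples of $2^{-b}$ in $[0,1)$. Any scores can be brought to this form by shifting, scaling and rounding.

Throughout, $m\geq2$ is fixed, $n$ is sufficiently large, and implied constants depend only on $m$. Unmarked norms are Euclidean for vectors and spectral for matrices. The spin of a bit $w$ is $2w-1$.

\subsection{Mappings and Their Gain}
A \emph{mapping} of an instance consists of a decoder $\sigma\mapsto\bd(\sigma)$ and a Hamiltonian
\[
H(\sigma)=\text{const}+\sum_u h_u\sigma_u+\sum_{u<v}J_{uv}\sigma_u\sigma_v,
\qquad \sigma\in\{\pm1\}^N,\quad |h_u|,|J_{uv}|\leq1 .
\]
It has \emph{width} $B$ if each bit of $\bd(\sigma)$ depends on at most $B$ spins. Let $E(\bd)$ be the least energy of a state that decodes to $\bd$, or $\infty$ if there is none. The mapping has \emph{gain} $\gamma>0$ if
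\begin{equation}\label{e:gain}
E(\bd)=\gamma\,s(\bd)\ \text{ for valid }\bd,
\qquad
E(\bd)\geq\gamma\,(s^*+1)\ \text{ for invalid }\bd .
\end{equation}
These are the requirements of \cite{ogorman}, with a unit margin in place of a strict inequality. The first also preserves the suboptimal networks, which are wanted there for model averaging.

The mapping of \cite{ogorman} has width one. For $m=2$, its score term gives $d_{ji}d_{ki}$ the coefficient
\[
w_i(j,k)=s_i(\{j,k\})-s_i(\{j\})-s_i(\{k\})+s_i(\emptyset).
\]
If all of these equal $-1/2$, the prescribed consistency weight exceeds $(n-2)^2/2$, so the gain after rescaling is $\OO(n^{-2})$. Whatever the weights, the penalties shift all the coefficients $w_i(j,k)$ at a vertex by the same amount. If two of them differ by $1/2$, the gain is therefore $\OO(1)$.

\section{Mapping BNSL to an Ising Hamiltonian}\label{s:map}
Let $L=b+\lceil\log_2N\rceil$ and $\ell=\lceil\log_2(n+1)\rceil$. Let $\kappa$ be the least power of four with $\kappa^2\geq2^{m\ell}$, and let $q$ be the least power of two with $q\geq\kappa L^3$. Then $n<2^\ell\leq\kappa=\OO(n^{m/2})$. We assume that $N$ is as large as Claim~\ref{c:suff} requires; in particular, $q\leq N$.

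The logical variables are the arc bits and the wires of some Boolean circuits. Every gate has the form $w=u\wedge v$, where $u$ and $v$ are wires or negated wires. Its penalty is Rosenberg's $uv-2uw-2vw+3w$ \cite{rosenberg}, which is zero if the gate is obeyed and at least one otherwise. In terms of spins, this is an affine function with bounded coefficients minus
\begin{equation}\label{e:gate}
\tfrac18\left[(\sigma_u-\sigma_v)^2+2(\sigma_u+\sigma_w)^2+2(\sigma_v+\sigma_w)^2\right].
\end{equation}
We regard the bracket as a sum of five squares.

\subsection{Check Hamiltonian}
The \emph{checker} is a circuit whose inputs are, for each vertex $i$, a list $(p_{i1},\dots,p_{im})$ and a label $\tau_i$, all $\ell$-bit numbers. It accepts if the nonzero entries of each list are distinct members of $\{1,\dots,n\}\setminus\{i\}$, and $\tau_j<\tau_i$ whenever $j\neq0$ is in the list of $i$. Lists can be accepted exactly when they describe a valid digraph.

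To test the labels, sort the records $(j,\tau_j,1)$ and $(p_{ik},\tau_i,0)$ lexicographically with Batcher's network \cite{batcher}. The condition holds exactly when, for each nonzero first coordinate, the earliest record with that coordinate ends in $1$. This is a test on adjacent records. (Sorting networks were used for quadratic encodings of permutations in \cite{friedl}.)

Pad the bits of list $i$ with zeros and cut them into two numbers $x_i,y_i\in\{0,\dots,\kappa-1\}$. Splitting a set in two in this way follows \cite{anthony,shikuri}. The checker also computes a flag wire for each condition $p_{ik}\neq0$, and a wire with spin $\phi_i=\phi(x_i,y_i)$. To define $\phi$, identify pairs $(x,y)$ with elements of the field of size $\kappa^2$ and draw one uniformly random polynomial of degree less than $12L$. Then $\phi(x,y)$ is the spin of the first bit of its value at $(x,y)$. These signs are $12L$-wise independent, and each takes $\OO(L^3)$ gates by Horner's rule.

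The checker has $\OO(nL^3)$ gates, and by inserting copies we give it bounded fan-out. Let $H_{\text{check}}$ be the sum of its gate penalties, plus one if its output wire is zero.

\subsection{Code Hamiltonian}
For $0\leq x<\kappa$, let $\chi_x\in\{\pm1\}^q$ be the Hadamard codeword $\chi_x(t)=(-1)^{x\cdot t}$, where $x\cdot t$ is the inner product of binary expansions. Let $F$ be the $\kappa\times q$ matrix with rows $\chi_x/q$. Then
\[
F\chi_x=\be_x,\qquad FF^{\mathsf T}=I/q,
\]
and column $t$ of $F$ is $\bh_t/q$ for a sign vector $\bh_t$.

For each $i$ we introduce $m+2$ words of $q$ spins, $\alpha_i,\beta_i,\pi_{i1},\dots,\pi_{im}$. Their \emph{intended values}, given the checker's wires, are
\[
\alpha_i=\phi_i\chi_{x_i},\qquad\beta_i=\chi_{y_i},\qquad\pi_{ik}=\chi_{p_{ik}} .
\]
Each spin of each word is the output of a parity circuit of its own, with $\OO(L)$ gates and bounded fan-out. A checker wire thus feeds $\OO(q)$ gates. Let $H_{\text{code}}$ be the sum of the penalties of all these gates. It is at least the number of word spins that differ from their intended values.

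\subsection{Score Hamiltonian}
For $1\leq l\leq b$, define a $\kappa\times\kappa$ sign matrix $S_{il}$. Its entry $S_{il}(x,y)$ is $+1$ exactly when $(x,y)$ lists a parent set for $i$ whose local score has $l$-th binary digit $1$. Set
\[
T_{il}(x,y)=\phi(x,y)S_{il}(x,y),\qquad
\bu_{il}=\sqrt\kappa\,F\alpha_i-T_{il}F\beta_i,
\]
and
\[
H_{\text{score}}=\sum_{i=1}^n\sum_{l=1}^b2^{-l}\left(\frac{1+\sqrt\kappa}{2}-\frac{\|\bu_{il}\|^2}{4\sqrt\kappa}\right).
\]
When the words have their intended values, $\|\bu_{il}\|^2=2\kappa-2\sqrt\kappa\,\phi_iT_{il}(x_i,y_i)$, and so
\begin{equation}\label{e:ideal}
H_{\text{score}}=\sum_{i,l}2^{-l}\,\frac{1+\phi_iT_{il}(x_i,y_i)}{2}.
\end{equation}
This is nonnegative, and it is the score of the listed digraph if $H_{\text{check}}=0$. The signs $\phi$ are there to make an arbitrary score table behave like a random matrix.

\begin{claim}[Scrambling]\label{c:scr}
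With probability $1-\OO(4^{-L})$, every $T=T_{il}$ and every $t$ satisfy
\[
\|T\|,\ \|T\bh_t\|_\infty,\ \|T^{\mathsf T}\bh_t\|_\infty=\OO(\sqrt{L\kappa}),
\qquad
\|T^{\mathsf T}T\bh_t\|_\infty=\OO(\sqrt L\,\kappa).
\]
\end{claim}
From now on we fix such a $\phi$.

\subsection{Link Hamiltonian}
It remains to tie the arc bits to the lists. Let $\hat d_{ji}=\sum_k(F\pi_{ik})_j$ for $j\in\{1,\dots,n\}\setminus\{i\}$, and let $P$ be the sum of the flag wires. Define
\[
H_{\text{link}}=4\Big(2\sum_{j\neq i}d_{ji}+2P-\|\bd+\hat\bd\|^2\Big),
\]
where the sum is over all arcs. We allow fractional $d_{ji}\in[0,1]$ here, because an arc bit will later be the average of $B$ physical bits.

\subsection{Total Hamiltonian}
The logical Hamiltonian is
\[
H_{\text{log}}=\delta_{\text{check}}H_{\text{check}}+\delta_{\text{code}}H_{\text{code}}+H_{\text{score}}+H_{\text{link}} .
\]
An \emph{honest state} for a valid $\bd$ lists its parent sets, takes the labels from a topological order, and obeys every gate. In such a state $\hat\bd=\bd$ and $H_{\text{link}}=0$, so $H_{\text{log}}=s(\bd)$.

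\section{Penalty Weights and Coupling Strengths}\label{s:weights}

\subsection{``Check'' and ``Code'' Penalty Weights}
\begin{claim}[Sufficiency of the Penalty Weights]\label{c:pen}
Let $\delta_{\textnormal{check}}=(8m^2+2)n$ and $\delta_{\textnormal{code}}=C_0L\sqrt\kappa/q$, for a large enough constant $C_0$. For every $\bd\in[0,1]^{n(n-1)}$ and every setting of the wires, either $H_{\textnormal{log}}\geq n+1$, or there is a valid $\bd'$ with
\[
H_{\textnormal{log}}\geq s(\bd')+2\|\bd-\bd'\|_1 .
\]
\end{claim}

\subsection{Mediators}
Each of the four terms of $H_{\text{log}}$ is an affine function minus $\omega\|\bu\|^2$, where $\omega>0$ and $\bu=\bv_0+\sum_u\sigma_u\bv_u$ is an affine map into some $\mathbb R^D$. We replace $-\|\bu\|^2$ by
\begin{equation}\label{e:hs}
\|A\bz\|^2-2\langle A\bz,\bu\rangle=\|A\bz-\bu\|^2-\|\bu\|^2 ,
\end{equation}
where $\bz$ is a vector of new spins. This is a discrete Hubbard--Stratonovich transformation \cite{hubbard}. It never lowers the energy, and it leaves the energy unchanged when $A\bz=\bu$. We obtain $A$ by applying Kashin's representation \cite{kashin,lv} at a sequence of scales.

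\begin{claim}[Exact Mediation]\label{c:med}
Let $D,K$ be positive integers with $DL^4\leq K\leq2^L$, let $1\leq R\leq K$, and let $\mathcal V$ be a set of at most $2^{2L}$ vectors in $\mathbb R^D$. There is an efficiently sampled matrix $A$, with $K+\OO(DL^5)$ columns $\mathbf a_k\in\mathbb R^D$, that has the following properties with probability $1-\OO(1/L)$.
\begin{enumerate}
\item Every vector of $2^{-L}\mathbb Z^D$ with norm at most $R$ equals $A\bz$ for some sign vector $\bz$.
\item $|\langle\mathbf a_k,\mathbf a_{k'}\rangle|=\OO\big((R/K)^2\sqrt{DL}\big)$ for $k\neq k'$.
\item $|\langle\mathbf a_k,\bv\rangle|=\OO\big((R/K)\min\{\|\bv\|_1,\sqrt L\|\bv\|\}\big)$ for all $k$ and all $\bv\in\mathcal V$.
\end{enumerate}
\end{claim}

Equality in \eqref{e:hs} is needed only in honest states, so $R$ need only bound $\|\bu\|$ there. A valid digraph has at most $mn$ arcs, which gives the link term $R=\OO(\sqrt n)$. This is the origin of the factor $\sqrt n$ in the gain.

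\subsection{Overall Sufficiency}
\begin{claim}[Attainable Gain]\label{c:suff}
For every fixed $m\geq2$ there are constants $c,C>0$ with the following property. If $n\geq C$, $1\leq B\leq\sqrt n$ and
\[
N\geq B\,n^{1+m/2}(b+\log_2N)^C,
\]
then every instance with $b$-bit local scores in $[0,1)$ has a mapping with $N$ spins, width $B$ and gain at least $cBN/\sqrt n$. For $B=1$ the arc bits are distinct spins. A randomized algorithm running in time polynomial in $N$ produces such a mapping with probability at least $2/3$.
\end{claim}

\subsection{Necessity}
When the arc bits are spins, as in \cite{ogorman}, a limit on the gain can be read from the scores of each instance.

\begin{claim}[Limit for Arc Spins]\label{c:inst}
Let $I$ be a set of vertices. For $i\in I$ choose distinct $j_i,k_i\neq i$ such that all the arcs $j_i\to i$ and $k_i\to i$ together form a DAG. Every $N$-spin mapping in which the arc bits are distinct spins has
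\[
\gamma\Big(\sum_{i\in I}w_i(j_i,k_i)^2\Big)^{1/2}\leq4N .
\]
\end{claim}

This applies to scores computed from data. Group binary variables into triples, and let each triple take each of its four even-parity values in a quarter of the $M$ cases. With all Dirichlet hyperparameters equal to one, Stirling's formula shows that each local score of \cite{ogorman} is $M$ times the empirical conditional entropy, plus $\OO(\log M)$. Divide the scores by $2M\log2$. Then $w_i(j,k)\to-1/2$ within every triple as $M\to\infty$, and Claim~\ref{c:inst} gives $\gamma=\OO(N/\sqrt n)$.

The last claim removes the assumption on the form of the decoder. Its instance is given by a table of local scores, which we do not claim arises from a database.

\begin{claim}[Limit for All Local Decoders]\label{c:nec}
For every $m\geq2$ and all large $n$, there is an instance with local scores in $\{0,\frac14,\frac12\}$ for which every mapping with $N$ spins and width $B\leq\sqrt n$ has gain $\OO(BN/\sqrt n)$.
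\end{claim}

Claims~\ref{c:inst} and~\ref{c:nec} hold for every $N$, and they remain true if the fields are unbounded.

\section{Conclusion}\label{s:conc}
For $b\geq2$ and in the range of Claim~\ref{c:suff}, the best worst-case gain is $\Theta(BN/\sqrt n)$. Thus the constraints of \textsc{BNSL} need not compress the logical spectrum on a fully connected device. With two parents per variable and $\OO(\log n)$-bit scores, $n^2\operatorname{polylog}n$ spins can stretch it by a factor $n^{3/2}$. No mapping of that size and of polylogarithmic width improves the exponent.

As with the weight bounds of \cite{ogorman}, these are exact statements about energies minimized over ancillas. The mediators have low-lying excitations of their own, and their optimal state may be hard to find. We prove nothing about the minimum gap during an anneal, thermal sampling or control errors. It is also open whether polynomial gain is possible for $m=2$ with only $\OO(n^2)$ spins.

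\appendix
\section*{Appendix}
\section{Proofs of Sufficiency}

\begin{proof}[Proof of Claim~\ref{c:scr}]
Put $p=3L$, and suppose first that the entries of $T$ are independent uniform signs. Each coordinate of $T\bh_t$ and of $T^{\mathsf T}\bh_t$ is a sum of $\kappa$ independent signs. Also,
\[
(T^{\mathsf T}T\bh_t)_y-\kappa(\bh_t)_y=\sum_x\sum_{y'\neq y}(\bh_t)_{y'}T(x,y')T(x,y)
\]
is a sum of $\kappa(\kappa-1)$ independent signs, as one sees by conditioning on column $y$. A sum of $r$ independent signs has $2p$-th moment at most $(2pr)^p$.

For the spectral norm we use the matrix Khintchine inequality \cite{mackey}. For fixed symmetric matrices $X_k$ and independent uniform signs $\epsilon_k$, it states that
\[
\EE\operatorname{tr}\Big(\sum_k\epsilon_kX_k\Big)^{2p}\leq(2p)^p\operatorname{tr}\Big(\sum_kX_k^2\Big)^p .
\]
Apply it to $\left(\begin{smallmatrix}0&T\\T^{\mathsf T}&0\end{smallmatrix}\right)$, for which $\sum_kX_k^2=\kappa I$. This gives $\EE\operatorname{tr}(TT^{\mathsf T})^p\leq\kappa(2p\kappa)^p$.

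All these moments are expectations of polynomials of degree at most $4p=12L$ in the entries of $T$, so they are the same for our $\phi$. By Markov's inequality, each sum of $r$ signs exceeds $2\sqrt{2pr}$ in absolute value with probability at most $4^{-p}$. Likewise $\|T\|>2\sqrt{2p\kappa}$ with probability at most $\kappa4^{-p}$. Since $n,b,\kappa,q\leq2^L$, the total failure probability is at most $nb(\kappa+3\kappa q)4^{-p}\leq4\cdot4^{-L}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:pen}]
Let $e_i$ be the number of word spins of vertex $i$ that differ from their intended values. Let $e=\sum_ie_i$, so that $e\leq H_{\text{code}}$.

\emph{The score term.} Write $\bu_{il}=V(\alpha_i,\beta_i)$, where $V=[\sqrt\kappa F,\,-TF]$ and $T=T_{il}$. Its intended value is $\bu^\circ=\sqrt\kappa\,\phi_i\be_{x_i}-T\be_{y_i}$. Since $VV^{\mathsf T}=(\kappa I+TT^{\mathsf T})/q$, Claim~\ref{c:scr} gives $\|V\|^2=\OO(L\kappa/q)$. The coordinates of $V^{\mathsf T}\bu^\circ$ are
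\[
\frac{\kappa\phi_i(\bh_t)_{x_i}-\sqrt\kappa\,(T^{\mathsf T}\bh_t)_{y_i}}{q}
\quad\text{and}\quad
\frac{(T^{\mathsf T}T\bh_t)_{y_i}-\sqrt\kappa\,\phi_i(T\bh_t)_{x_i}}{q},
\]
which are also $\OO(L\kappa/q)$. The error in $(\alpha_i,\beta_i)$ has at most $e_i$ nonzero entries, each equal to $\pm2$. Hence
\[
\|\bu_{il}\|^2-\|\bu^\circ\|^2\leq4e_i\big(\|V^{\mathsf T}\bu^\circ\|_\infty+\|V\|^2\big)=\OO(e_iL\kappa/q).
\]
Writing $s^\circ\geq0$ for the right side of \eqref{e:ideal}, we get $H_{\text{score}}\geq s^\circ-\OO(eL\sqrt\kappa/q)$.

\emph{The link term.} Let $d'_{ji}$ be the number of occurrences of $j$ in list $i$, and write $\hat\bd=\bd'+\xi$. The part $\xi_i$ belonging to vertex $i$ has $\|\xi_i\|_\infty\leq2e_i/q$. Since $\|F\|^2=1/q$, it also has $\|\xi_i\|^2\leq4me_i/q$. Using $\sum_jd'_{ji}\leq m$, we obtain
\begin{align*}
\|\bd+\hat\bd\|^2-\|\bd+\bd'\|^2
&=2\langle\bd-\bd',\xi\rangle+4\langle\bd',\xi\rangle+\|\xi\|^2\\
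&\leq\tfrac12\|\bd-\bd'\|^2+4\langle\bd',\xi\rangle+3\|\xi\|^2\\
&\leq\tfrac12\|\bd-\bd'\|^2+20me/q .
\end{align*}
By the parallelogram law, $H_{\text{link}}\geq Z+8(P-\|\bd'\|^2)-80me/q$, where
\[
Z=\sum_{j\neq i}\big[8d_{ji}(1-d_{ji})+2(d_{ji}-d'_{ji})^2\big]\geq0 .
\]

\emph{The total.} For large $C_0$, the term $\delta_{\text{code}}H_{\text{code}}$ pays for both errors, so
\[
H_{\text{log}}\geq\delta_{\text{check}}H_{\text{check}}+s^\circ+Z+8(P-\|\bd'\|^2).
\]
If $H_{\text{check}}\geq1$, then $\|\bd'\|^2\leq m^2n$ gives $H_{\text{log}}\geq2n\geq n+1$. Otherwise $\bd'$ is valid, $s^\circ=s(\bd')$ and $P=\|\bd'\|^2$. In that case a summand of $Z$ with $|d_{ji}-d'_{ji}|=x$ equals $8x-6x^2\geq2x$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:med}]
\emph{One scale.} We give the standard argument for Kashin's property. Let $Y$ be a uniformly random $D\times r$ sign matrix with $r\geq DL^4$ and columns $Y_k$. For a unit vector $\mathbf w$, the sum $\langle Y_k,\mathbf w\rangle$ has second moment $1$ and fourth moment at most $3$. H\"older's inequality gives $\EE|\langle Y_k,\mathbf w\rangle|\geq1/\sqrt3$. By symmetrization and contraction \cite{lt}, with independent signs $\epsilon_k$,
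\[
\EE\sup_{\|\mathbf w\|\leq1}\big(\EE\|Y^{\mathsf T}\mathbf w\|_1-\|Y^{\mathsf T}\mathbf w\|_1\big)
\leq2\,\EE\Big\|\sum_k\epsilon_kY_k\Big\|\leq2\sqrt{rD}.
\]
The supremum is nonnegative. So by Markov's inequality, with probability $1-\OO(L^{-2})$, all unit vectors satisfy $\|Y^{\mathsf T}\mathbf w\|_1\geq r/2$. The left side is the support function of the convex set $Y[-1,1]^r$, which therefore contains the ball of radius $r/2$.

Given $\mathbf y$ in this ball, take a vertex of the polytope $\{\mathbf x\in[-1,1]^r:Y\mathbf x=\mathbf y\}$. At most $D$ of its coordinates differ from $\pm1$. Rounding them independently and without bias gives expected squared error at most $D^2$. Hence some sign vector $\bz$ has $\|Y\bz-\mathbf y\|\leq D$.

\emph{All scales.} Let $\lambda$ be the power of two with $2R/K\leq\lambda<4R/K$, so that $\lambda\leq2$. Put into $A$ the blocks $\lambda2^{-j}Y^{(j)}$ for $0\leq j\leq L+1$. Here the $Y^{(j)}$ are independent random sign matrices, $Y^{(0)}$ has $K$ columns, and the others have $DL^4$ columns. With probability $1-\OO(1/L)$, all of them have the property just proved.

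Block $0$ reduces a target of norm at most $R$ to a residual of norm at most $\lambda D$. Since $2D\leq DL^4/2$, block $j\geq1$ reduces a residual of norm at most $\lambda2^{1-j}D$ to one of norm at most $\lambda2^{-j}D$. Let $\theta=\lambda2^{-L-1}$, which divides $2^{-L}$. For a target in $2^{-L}\mathbb Z^D$, the final residual lies in $\theta\mathbb Z^D$ and has norm at most $\theta D$.

Choose $a$ with $D\leq2^a<2D$. For each coordinate $i$, add the columns $\frac\theta2\be_i$ times $1,1,2,4,\dots,2^a$. Their signed sums include $k\theta\be_i$ for all integers $|k|\leq D$, so they remove the residual exactly. This proves the first property and the column count.

\emph{Inner products.} Every entry of $A$ has absolute value at most $\lambda$, because $\theta D\leq\lambda$. This gives the bound in terms of $\|\bv\|_1$. It also gives all the bounds involving a column with only one nonzero entry. For the other columns, Hoeffding's inequality and a union bound over $2^{\OO(L)}$ pairs give $|\langle\mathbf a_k,\mathbf a_{k'}\rangle|=\OO(\lambda^2\sqrt{DL})$ and $|\langle\mathbf a_k,\bv\rangle|=\OO(\lambda\sqrt L\|\bv\|)$, except with probability $2^{-L}$.
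\end{proof}

\begin{proof}[Proof of Claim~\ref{c:suff}]
Let $N_0=\lfloor N/B\rfloor$, $K=\lfloor N_0/6\rfloor$ and $g=N_0/\sqrt n$. By taking $C$ large, we may assume that $K$ exceeds each of the finitely many quantities of the form $n\kappa L^{\OO(1)}$ below. Give each checker wire the \emph{multiplicity} $c_u=q$. Give every other spin, including each mediator, $c_u=1$.

\emph{The four squares.} For each term of $H_{\text{log}}$, the table bounds $\omega$, $D$, the norm $R$ of $\bu$ in honest states, and
\[
\eta=\max_u\ \min\{\|\bv_u\|_1,\sqrt L\|\bv_u\|\}/c_u ,
\]
all up to constant factors.
\[
\begin{array}{l|cccc}
 &\omega&D&R&\eta\\\hline
\text{check}&n&nL^3&\sqrt{nL^3}&1/q\\
\text{code}&L\sqrt\kappa/q&nqL&\sqrt{nqL}&1\\
\text{score}&1/\sqrt\kappa&n\kappa L&\sqrt{n\kappa}&L\kappa/q\\
\text{link}&1&n^2&\sqrt n&1
\end{array}
\]
The first two rows follow from \eqref{e:gate} and the fan-outs. In the third row, $\bu$ consists of $2^{-l/2}\bu_{il}$ for even $l$ and two copies of $2^{-(l+1)/2}\bu_{il}$ for odd $l$. There $\|\bv_u\|=\OO(\sqrt L\kappa/q)$ by Claim~\ref{c:scr}, and $\|\bu_{il}\|^2\leq4\kappa$ in honest states. In the last row $\bu=\bd+\hat\bd$, and $\|\bv_u\|_1$ is $1/2$ for an arc spin and at most $n/q$ for a word spin.

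In honest states all four vectors lie in $2^{-L}\mathbb Z^D$, because $2^bq\leq2^L$. Since $\kappa>n$ and $q=\Theta(\kappa L^3)$, every row satisfies
\begin{equation}\label{e:rows}
\omega R\eta=\OO(\sqrt n),\qquad \omega R^2\sqrt{DL/n}\leq n\kappa L^{\OO(1)} .
\end{equation}

\emph{Mediation.} Apply Claim~\ref{c:med} and \eqref{e:hs} to each row, with separate mediators and with $\mathcal V$ consisting of $\bv_0$ and the $\bv_u$. After setting $z_k^2=1$ we obtain a multilinear quadratic polynomial $G$. It satisfies $G\geq H_{\text{log}}$, also for fractional arc bits. In an honest state, some setting of the mediators gives equality.

By \eqref{e:rows}, the coupling in $gG$ between a mediator and a logical spin $u$ is $\OO(g\omega(R/K)\eta c_u)=\OO(c_u)$. The coupling between two mediators is $\OO(g\omega(R/K)^2\sqrt{DL})=\OO(1)$. There are no other couplings.

The field in $gG$ on a checker wire is $\OO(g(n+q\delta_{\text{code}}))=\OO(gq)$, and on any other logical spin it is $\OO(g)$. Only the link term has $\bv_0\neq0$, and its mediators have fields $\OO(\|\bv_0\|_1)=\OO(n^2)$. So every field is $\OO(c_uK)$.

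\emph{Physical spins.} We produce the fields with a core of reference spins, as in \cite{cao}, and replicate spins as in \cite{vinci}. Multiply the linear terms of $G$ by a new spin $\sigma_0$ of multiplicity $c_0=K$, and call the result $G'$. For $\sigma_0=\pm1$ we have $G'=G(\sigma_0\sigma)$. The coefficient of each $\sigma_u\sigma_v$ in $gG'$ has absolute value at most $C_1c_uc_v$, for some constant $C_1\geq6$.

Replace each spin $u$ by the mean $\bar\sigma_u$ of a block of $Bc_u$ physical spins, and set
\[
\gamma=\frac{B^2g}{C_1},\qquad H=\gamma\,G'(\bar\sigma)+BK(1-\bar\sigma_0).
\]
All fields and couplings of $H$ lie in $[-1,1]$. The multiplicities sum to at most $5K+n\kappa L^{\OO(1)}\leq N_0$, so $N$ spins suffice. We have $\gamma=\Omega(BN/\sqrt n)$, and $\gamma\leq2BK$ because $B\leq\sqrt n$. The decoder reports an arc when a strict majority of its block is $+1$.

\emph{Correctness.} Honest states with $\bar\sigma_0=1$ show that $E\leq\gamma s$ on valid digraphs. For the reverse bounds, take any physical state. Let $\bd$ be its vector of fractional arc bits, and let $\tilde\bd$ be the decoded digraph. As $H$ is affine in each block mean, we can make every other block unanimous without raising the energy. Now apply Claim~\ref{c:pen} to the logical state $\bar\sigma_0\bar\sigma$. Its first alternative gives $H\geq\gamma(n+1)$, which suffices because all scores are less than $n$. So assume the second.

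If $\bar\sigma_0=1$, then
\[
H/\gamma\geq s(\bd')+2\|\bd-\bd'\|_1\geq s(\bd')+\|\tilde\bd-\bd'\|_1 .
\]
If $\tilde\bd$ is invalid, this is at least $s^*+1$. If $\tilde\bd$ is valid, it is at least $s(\tilde\bd)$, because changing one parent set changes the score by less than one.

If $\bar\sigma_0=-1$, then
\[
H/\gamma\geq s(\bd')+2\|\mathbf 1-\bd-\bd'\|_1+1\geq s^*+1 .
\]
If moreover $\tilde\bd$ is valid, at least $n(n-1)-2mn\geq n$ arcs are absent from both $\tilde\bd$ and $\bd'$. Each has $d_{ji}\leq1/2$, so $H/\gamma\geq n>s(\tilde\bd)$. This proves \eqref{e:gain}.

The only random choices are $\phi$ and the four matrices $A$. They all succeed with probability $1-\OO(1/L)$.
\end{proof}

\section{Proofs of Necessity}
Extend $J$ to a symmetric matrix with zero diagonal, and write $f_u(\sigma)=h_u+\sum_vJ_{uv}\sigma_v$ for the local field. Flipping the spins of a set $U$ changes the energy by
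\begin{equation}\label{e:flip}
-2\sum_{u\in U}\sigma_uf_u(\sigma)+4\sum_{\substack{u,v\in U\\u<v}}J_{uv}\sigma_u\sigma_v .
\end{equation}

\begin{proof}[Proof of Claim~\ref{c:inst}]
We use random signs, as in margin bounds for linear classifiers. Write $w_i=w_i(j_i,k_i)$, and discard those $i$ with $w_i=0$. For uniform $\epsilon\in\{\pm1\}^I$, give the arc $j_i\to i$ the spin $\epsilon_i$ and the arc $k_i\to i$ the spin $-\operatorname{sgn}(w_i)\epsilon_i$. Omit all other arcs. This digraph is valid. Let $\sigma=\sigma(\epsilon)$ be a state of least energy that decodes to it.

Flipping the spin $u_i$ of the arc $j_i\to i$ gives a state that decodes to another valid digraph. By \eqref{e:gain} and \eqref{e:flip},
\[
-2\epsilon_if_{u_i}(\sigma)\geq-\gamma\epsilon_i\Big(s_i(\{j_i\})-s_i(\emptyset)+w_i\,\frac{1-\operatorname{sgn}(w_i)\epsilon_i}{2}\Big).
\]
Taking expectations gives $\gamma|w_i|\leq4\sum_v|\EE\,\epsilon_i\sigma_v|$. For each of the $N$ spins $v$, Bessel's inequality gives $\sum_i(\EE\,\epsilon_i\sigma_v)^2\leq1$. The triangle inequality in $\mathbb R^I$ completes the proof.
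\end{proof}

\begin{proof}[Proof of Claim~\ref{c:nec}]
We estimate local fields by sampling, as in \cite{akk}. The use of a good code against a decoder of low sensitivity resembles \cite{lovett}.

\emph{The instance.} By Gallager \cite{gallager}, there are constants $k$ and $\rho>0$ with the following property. For every large multiple $\nu$ of $k$, some code $\mathcal C\subseteq\{0,1\}^\nu$ with at least $2^{\rho\nu}$ words and distance at least $\rho\nu$ is defined by at most $\nu$ parity checks of length $k$. Thus $\mathcal C$ is the solution set of a CNF formula in variables $x_1,\dots,x_\nu$ with $\mu=\OO(\nu)$ clauses. Choose $\nu=\Theta(n)$ with $2\nu+\mu\leq n$.

Use one vertex for each literal, and vertices $t_1,\dots,t_\mu$ for the clauses. The local scores are as follows.
\begin{itemize}
\item A literal $y$ scores $0$ with parents $\{\bar y,t_\mu\}$, and $1/4$ with no parents.
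\item A clause $t_j$ scores $0$ with parents $\{t_{j-1},y\}$, for any literal $y$ in that clause. Here $t_0$ is omitted.
\item Each remaining vertex scores $0$ with no parents.
\item Every other local score is $1/2$.
\end{itemize}

Opposite literals cannot both score $0$, since they would form a 2-cycle. So every valid digraph scores at least $\nu/4$. Equality requires one literal in each pair to have no parents, and every other vertex to score $0$. Call the parentless literals true. A false literal $y$ chosen by a clause $t_j$ closes the cycle $y\to t_j\to\dots\to t_\mu\to y$. If all clauses choose true literals, then the order ``true literals, clauses, false literals'' is topological.

Call the $\nu$ bits of the arcs $t_\mu\to\bar x_a$ the \emph{marked word}. We have shown that the marked words of optimal digraphs are exactly the words of $\mathcal C$. So in any mapping, every codeword is the marked word of a ground state. A state whose marked word is not a codeword lies at least $\gamma/4$ above the ground energy. Let $X$ contain one ground state for each codeword. Note that $N\geq\rho\nu$.

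\emph{Two ground states with close fields.} Let $W_a$ be a set of at most $B$ spins that determines marked bit $a$. Call a spin \emph{heavy} if it lies in at least $\rho\nu$ of these sets. There are at most $B/\rho$ heavy spins.

Sample $r=\lfloor\rho\nu/2\rfloor$ spins $v_1,\dots,v_r$ independently and uniformly, and set
\[
\tilde f_u(\sigma)=h_u+\frac Nr\sum_{j=1}^rJ_{uv_j}\sigma_{v_j}.
\]
This has mean $f_u(\sigma)$ and standard deviation at most $N/\sqrt r$. By averaging and Markov's inequality, we can fix the sample so that at least half of the states in $X$ satisfy
\[
\sum_{a=1}^\nu\sum_{u\in W_a}|f_u(\sigma)-\tilde f_u(\sigma)|\leq2\nu BN/\sqrt r .
\]
For large $n$ we have $2^{r+B/\rho}<2^{\rho\nu-1}$. So two distinct such states $\sigma,\sigma'$ agree on all sampled spins and all heavy spins. They have the same estimates $\tilde f_u$, and their marked words differ in at least $\rho\nu$ positions. At one of these positions $a$,
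\begin{equation}\label{e:close}
\sum_{u\in W_a}|f_u(\sigma)-f_u(\sigma')|\leq\frac{4BN}{\rho\sqrt r}.
\end{equation}

\emph{A low-lying wrong state.} Starting from $\sigma$, flip one at a time the spins of $W_a$ on which $\sigma$ and $\sigma'$ differ. Marked bit $a$ has changed by the end, so we may stop at the first flip that changes the marked word. Let $U$ be the set flipped so far. The last spin flipped is not heavy, so fewer than $\rho\nu$ marked bits have changed. The new marked word is therefore not a codeword.

In a ground state, $\sigma_uf_u(\sigma)\leq0$ for every $u$. For $u\in U$ we have $\sigma'_u=-\sigma_u$, so $f_u(\sigma)f_u(\sigma')\leq0$ and $|f_u(\sigma)|\leq|f_u(\sigma)-f_u(\sigma')|$. Now \eqref{e:flip} and \eqref{e:close} give
\[
\frac\gamma4\leq\frac{8BN}{\rho\sqrt r}+2B^2 .
\]
Both terms are $\OO(BN/\sqrt n)$, since $r=\Theta(n)$, $B\leq\sqrt n$ and $N=\Omega(n)$.
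\end{proof}

\end{document}
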